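\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title[A short proof of simultaneous recovery in mean field games]{A short proof of the simultaneous recovery of running cost and kinetic Hamiltonian in a mean field games system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Zhang showed that measurements of the value function determine both the kinetic Hamiltonian $\frac12\kappa(x)|p|^2$ and the running cost of a parabolic mean field games system with Neumann conditions. Their cost is either an analytic function of the density that vanishes at zero, or an integral operator, and initial densities of small mass are allowed. We prove both cases by comparing two small solutions with an energy estimate. We do not differentiate the solution map, form high-order linearised systems or use induction. Only the value function at time zero is measured. The proof applies on a bounded Lipschitz domain under the standing assumption of the original work, that the forward problem is well posed. Of this we use only that small inputs have small solutions, which we prove for $C^{2+\alpha}$ domains, $\kappa\in C^{1+\alpha}$ and H\"older continuous costs.
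\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Mathematical setup}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain with outer normal $\nu$. Fix $T>0$ and $\beta>0$, and put $Q=\overline\Omega\times[0,T]$ and $\Sigma=\p\Omega\times[0,T]$. We study the mean field games (MFG) system
\begin{equation}\label{mfg}
\begin{cases}
-\p_tu-\beta\Delta u+\frac12\kappa(x)|\nabla u|^2=F(x,m)&\text{in }Q,\\
\p_tm-\beta\Delta m-\dv(m\kappa(x)\nabla u)=0&\text{in }Q,\\
\p_\nu u=\p_\nu m=0&\text{on }\Sigma,\\
u(\cdot,T)=\psi,\quad m(\cdot,0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $u$ is the value function, $m$ is the density of the agents and $F$ is the running cost. The coefficient $\kappa$ of the Hamiltonian is real and may change sign. The input consists of a terminal cost $\psi$ and an initial density in
\[
\mathcal O=\Big\{m_0\ge0:\ 0<\int_\Omega m_0\,dx\le1\Big\}.
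\]
Assuming that \eqref{mfg} is well posed, Liu and Zhang \cite{LZ} define the measurement map
\[
\mathcal N_{F,\kappa}(m_0,\psi)=\big(u|_\Sigma,\ u(\cdot,0)\big).
\]
Their Theorems 2.1 and 2.2 say that $\mathcal N_{F,\kappa}$ determines $\kappa$ and $F$ in two cases: when $F$ is an entire function of $m$ with $F(x,0)=0$, and when $F$ is an integral operator with a smooth kernel of mean zero. We give one short proof of both theorems, under the same standing assumption.

\subsection{Background and earlier work}
MFG systems were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. On the torus, and for a known Hamiltonian, Liu, Mou and Zhang \cite{LMZ} recovered analytic running and terminal costs from the total cost $u(\cdot,0)$. Ren, Soedjak and Wang \cite{RSW} extended this to several populations. Ren, Soedjak, Wang and Zhai \cite{RSWZ} recovered a cost that does not depend on $x$ from two averages of $u(\cdot,0)$, using densities of unit mass. The recovery of $\kappa$ together with $F$ in \cite{LZ} is also presented in \cite[Section 3.3]{LLZ}. For a recent survey see \cite{Ren}.

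The proofs in \cite{LMZ,RSW,RSWZ,LZ} rest on high-order linearisation, a method that comes from \cite{KLU,FO,LLLS}. One shows that the solution is a holomorphic function of the input, derives a linear system for each derivative, and identifies the Taylor coefficients of the cost by induction. To keep $m_0$ non-negative in the non-local case, \cite{LZ} adds a second expansion, called high-order variation; see also \cite{LiuLo}.

\subsection{Discussion of the method}
Consider two configurations $(F_1,\kappa_1)$ and $(F_2,\kappa_2)$ with the same input. The functions $u_j$ solve backward heat equations with sources
\[
f_j=F_j(x,m_j)-\tfrac12\kappa_j|\nabla u_j|^2 .
\]
If the total costs agree, then $f_1-f_2$ is orthogonal to every solution of the Neumann heat equation. So we need only the leading term of $f_1-f_2$, and no expansion of either solution beyond first order. The main observation is that, once $\kappa_1=\kappa_2$ is known,
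\[
f_1-f_2=(F_1-F_2)(x,m_1)+\text{a relatively small error}.
\]
This is Lemma~\ref{lem:comp}(iii). Because the error is small relative to the main term, it does not matter to what order $F_1$ and $F_2$ agree. This one estimate replaces the whole sequence of linearised systems.

Several ingredients are borrowed. From \cite{LZ} we keep the order of recovery, the constant initial densities, and the use of heat solutions and Neumann eigenfunctions. Measuring only $u(\cdot,0)$ follows \cite{LMZ}, and its spatial mean is used in \cite{RSWZ}. The device of adding a constant to make an input positive, and then subtracting two identities, appears in \cite[proof of Theorem 4.2]{RSW}. Reading a nonlinearity from the asymptotics of small solutions is an older idea; see for example \cite{KN}.

Section~\ref{sec:prelim} states the results and Section~\ref{sec:wp} treats the forward problem. Section~\ref{sec:comp} contains the comparison estimate and Section~\ref{sec:proof} the proofs of the theorems.

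\section{Preliminaries and main results}\label{sec:prelim}

Fix $\alpha\in(0,1)$, and write $\|\cdot\|_p$ for the norm of $L^p(Q)$. Equations are understood in the usual weak sense, in the space
\[
W=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*).
\]
Thus $\p_t\rho-\beta\Delta\rho=f+\dv G$ always includes the no-flux boundary condition, and means that for almost every $t$
\[
\langle\p_t\rho,\varphi\rangle+\int_\Omega(\beta\nabla\rho+G)\cdot\nabla\varphi\,dx=\int_\Omega f\varphi\,dx
\qquad\text{for all }\varphi\in H^1(\Omega).
\]
Backward equations are read in the same way. A \emph{solution} of \eqref{mfg} is a weak solution $(u,m)\in W\times W$ with $\nabla u$ and $m$ bounded. This includes the $C^{2+\alpha,1+\alpha/2}(Q)$ solutions used in \cite{LZ}.

Let $P_t=e^{t\beta\Delta}$ be the Neumann heat semigroup on $L^2(\Omega)$. We use the following standard facts (see, e.g., \cite{Ou}). The semigroup is self-adjoint and strongly continuous, it contracts the $L^\infty$ norm, and $P_t1=1$. There are eigenfunctions $\phi_l$, with $P_t\phi_l=e^{-\lambda_lt}\phi_l$, whose span is dense in $H^1(\Omega)$.

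\subsection{Admissible classes}

\begin{defi}
We write $F\in\mathcal A$ if $z\mapsto F(\cdot,z)$ is entire with values in $C^\alpha(\overline\Omega)$, is real for real $z$, and vanishes at $z=0$. Then
\begin{equation}\label{series}
F(x,z)=\sum_{k\ge1}a_k(x)z^k,\qquad \sum_{k\ge1}\|a_k\|_{C^\alpha(\overline\Omega)}R^k<\infty\quad\text{for every }R>0.
\end{equation}
We write $F\in\mathcal B$ if $F(x,m)=\int_\Omega K(x,y)m(y,t)\,dy$ with a real kernel $K\in L^2(\Omega\times\Omega)$.
\end{defi}

The class $\mathcal A$ is that of \cite{LZ}. The class $\mathcal B$ is larger than theirs, since the kernel need not be smooth or have mean zero. In both classes $F(x,0)=0$, and
\begin{equation}\label{lip}
\|F(x,m)-F(x,m')\|_2\le C\|m-m'\|_2\qquad\text{whenever }|m|,|m'|\le1 .
\end{equation}

We take our inputs from $\mathcal I=\R+C_c^\infty(\Omega)$, so that they satisfy the Neumann condition on any domain. The next definition isolates the part of the standing assumption of \cite{LZ} that we use.

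\begin{defi}\label{def:wp}
The system \eqref{mfg} is \emph{well posed at zero} if each input $(m_0,\psi)\in(\mathcal I\cap\mathcal O)\times\mathcal I$ that is small enough in $C^{2+\alpha}(\overline\Omega)$ has a solution $(u,m)$, and $\|\nabla u\|_\infty+\|m\|_\infty\to0$ as the input tends to zero in that norm. Measurements refer to this solution.
\end{defi}

\subsection{Unique identifiability results}

\begin{thm}\label{thm:local}
For $j=1,2$, let $\kappa_j\in L^\infty(\Omega)$ and $F_j\in\mathcal A$, and suppose that the corresponding systems \eqref{mfg} are well posed at zero. Assume that their solutions satisfy
\begin{equation}\label{data}
u_1(\cdot,0)=u_2(\cdot,0)\quad\text{for all sufficiently small }(m_0,\psi)\in(\mathcal I\cap\mathcal O)\times\mathcal I.
\end{equation}
Then $\kappa_1=\kappa_2$ almost everywhere in $\Omega$, and $F_1=F_2$ in $\Omega\times\R$.
\end{thm}

\begin{thm}\label{thm:nonlocal}
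For $j=1,2$, let $\kappa_j\in L^\infty(\Omega)$ and let $F_j\in\mathcal B$ have kernel $K_j$. Suppose that the corresponding systems \eqref{mfg} are well posed at zero and that \eqref{data} holds. Then $\kappa_1=\kappa_2$ almost everywhere in $\Omega$, and $K_1=K_2$ almost everywhere in $\Omega\times\Omega$.
\end{thm}

The equality $\mathcal N_{F_1,\kappa_1}=\mathcal N_{F_2,\kappa_2}$ implies \eqref{data}, and for continuous coefficients the conclusions hold everywhere. So these statements contain Theorems 2.1 and 2.2 of \cite{LZ}.

\begin{rmk}\label{rmk:scope}
Two points concern the setting of \cite{LZ}.

First, well-posedness is assumed there when $\mathcal N$ is defined, and a local version is derived in \cite[Section 3]{LZ}. That derivation uses $\kappa\in C^{1+\alpha}$ and Schauder theory, and the latter needs more than a Lipschitz boundary. We prove well-posedness at zero in this regular setting in Proposition~\ref{prop:wp}, so that there our theorems need no assumption on the forward problem. On a general Lipschitz domain it remains a hypothesis, as in \cite[Section 1.1]{LZ}.

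Second, $\beta$ is introduced in \cite{LZ} as a non-negative constant, but the proof there solves heat equations and divides by $\beta$. Like that proof, ours requires $\beta>0$.
\end{rmk}

\section{Local well-posedness of the forward problem}\label{sec:wp}

This section is a standard contraction argument. It verifies Definition~\ref{def:wp} and is not otherwise used.

Let $Y=C^{\alpha,\alpha/2}(Q)$, and let $X$ consist of the functions in $C^{2+\alpha,1+\alpha/2}(Q)$ whose normal derivative vanishes on $\Sigma$. We recall Schauder's theorem \cite[Chapter IV, Theorem 5.3]{LSU}. Suppose that $\p\Omega$ is of class $C^{2+\alpha}$, that $f\in Y$, and that $\rho_0\in C^{2+\alpha}(\overline\Omega)$ has $\p_\nu\rho_0=0$. Then $\p_t\rho-\beta\Delta\rho=f$, $\rho(\cdot,0)=\rho_0$ has a unique solution in $X$, and $\|\rho\|_X\le C(\|f\|_Y+\|\rho_0\|_{C^{2+\alpha}})$.

\begin{prop}\label{prop:wp}
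Let $\p\Omega$ be of class $C^{2+\alpha}$ and $\kappa\in C^{1+\alpha}(\overline\Omega)$. Let $F\in\mathcal A$, or $F\in\mathcal B$ with $K\in C^\alpha(\overline\Omega\times\overline\Omega)$. There are $r,C>0$ with the following property. If $\p_\nu m_0=\p_\nu\psi=0$ and
\[
d:=\|m_0\|_{C^{2+\alpha}}+\|\psi\|_{C^{2+\alpha}}\le r^2,
\]
then \eqref{mfg} has exactly one solution in the closed ball of radius $r$ in $X\times X$, and its norm is at most $Cd$. If $m_0\in\mathcal O$, then $m(\cdot,t)\in\mathcal O$ for all $t$.
\end{prop}

\begin{proof}
The expressions $\dv(m\kappa\nabla u)$ and $\kappa\nabla u\cdot\nabla u'$ are bounded bilinear maps $X\times X\to Y$. The map $m\mapsto F(x,m)$ is Lipschitz from the unit ball of $X$ to $Y$. For $F\in\mathcal B$ this is immediate, and for $F\in\mathcal A$ it follows from \eqref{series}, because $Y$ is a Banach algebra.

For $U=(u,m)$ with $\|U\|\le r$, define $\Phi(U)=(\tilde u,\tilde m)$ by solving, in this order,
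\begin{align*}
\p_t\tilde m-\beta\Delta\tilde m&=\dv(m\kappa\nabla u),&\tilde m(\cdot,0)&=m_0,\\
-\p_t\tilde u-\beta\Delta\tilde u&=F(x,\tilde m)-\tfrac12\kappa|\nabla u|^2,&\tilde u(\cdot,T)&=\psi .
\end{align*}
Schauder's theorem gives $\|\tilde m\|_X\le C(d+r^2)\le1$ for small $r$. Applied to both equations and to their differences, it then gives
\[
\|\Phi(U)\|\le C(d+\|U\|^2),\qquad\|\Phi(U)-\Phi(U')\|\le Cr\|U-U'\|,
\]
with $C$ independent of $r$. If $2Cr\le1$, then $\Phi$ is a contraction of the ball into itself. Its fixed point is the required solution, and $\|U\|\le Cd+\frac12\|U\|$. Finally, the second equation of \eqref{mfg} preserves $\int_\Omega m\,dx$, and it preserves non-negativity by the maximum principle.
\end{proof}

\section{Comparison of two small solutions}\label{sec:comp}

\subsection{Two linear estimates}
If $-\p_tv-\beta\Delta v=f$, then testing with $v$ and using Gronwall's inequality gives
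\begin{equation}\label{E1}
\|v\|_2+\|\nabla v\|_2\le C\big(\|f\|_2+\|v(\cdot,T)\|_{L^2(\Omega)}\big).
\end{equation}
If $\p_t\rho-\beta\Delta\rho=\dv G$ with $\rho$ and $G$ bounded and $\rho(\cdot,0)=0$, then
\begin{equation}\label{E2}
\|\rho\|_p\le C_p\|G\|_p\qquad\text{for every even integer }p\ge2.
\end{equation}
Indeed, testing with $\rho^{p-1}$ gives
\[
\frac1p\frac d{dt}\int_\Omega\rho^p
=-(p-1)\int_\Omega\rho^{p-2}\big(\beta|\nabla\rho|^2+G\cdot\nabla\rho\big)
\le\frac{p-1}{4\beta}\int_\Omega\big(\rho^p+|G|^p\big),
\]
and Gronwall's inequality applies again.

\subsection{The comparison estimate}
Let $\kappa_j\in L^\infty(\Omega)$ and $F_j\in\mathcal A\cup\mathcal B$, and let $(u_j,m_j)$ solve the two systems with the same input $m_0,\psi\in\mathcal I$. Put
\begin{gather*}
\eta=\max_{j=1,2}\big(\|\nabla u_j\|_\infty+\|m_j\|_\infty\big),\\
f_j=F_j(x,m_j)-\tfrac12\kappa_j|\nabla u_j|^2,\qquad D=F_1(x,m_1)-F_2(x,m_1).
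\end{gather*}

\begin{lem}\label{lem:comp}
Fix an even integer $p\ge2$. There are $\eta_0,C>0$, independent of the input, such that $\eta\le\eta_0$ implies:
\begin{enumerate}
\item[(i)] $\|m_j-P_tm_0\|_p\le C\eta\|m_0\|_\infty$;
\item[(ii)] $\|\nabla(u_j-P_{T-t}\psi)\|_2\le C(\|m_0\|_\infty+\eta\|\psi\|_\infty)$;
\item[(iii)] if $\kappa_1=\kappa_2$, then $\|f_1-f_2-D\|_2\le C\eta\|D\|_2$.
\end{enumerate}
\end{lem}

\begin{proof}
We take $\eta_0\le1$ so small that the terms with a factor $C\eta$ below can be absorbed in the left-hand sides.

(i) Apply \eqref{E2} to $\rho=m_j-P_tm_0$, with $G=m_j\kappa_j\nabla u_j$. This gives
\[
\|\rho\|_p\le C\eta\|m_j\|_p\le C\eta\big(\|\rho\|_p+\|m_0\|_\infty\big).
\]
Hence (i) holds, and in particular $\|m_j\|_2\le C\|m_0\|_\infty$.

(ii) Apply \eqref{E1} to $v=u_j-P_{T-t}\psi$, whose source is $f_j$. By \eqref{lip}, and by \eqref{E1} for $P_{T-t}\psi$,
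\[
\|\nabla v\|_2\le C\|m_j\|_2+C\eta\|\nabla u_j\|_2
\le C\|m_0\|_\infty+C\eta\big(\|\nabla v\|_2+\|\psi\|_\infty\big).
\]

(iii) Write $\kappa=\kappa_1=\kappa_2$, $w=u_1-u_2$ and $\mu=m_1-m_2$. Apply \eqref{E2} to $\mu$, with $G=\kappa(\mu\nabla u_1+m_2\nabla w)$. This gives $\|\mu\|_2\le C\eta(\|\mu\|_2+\|\nabla w\|_2)$, so $\|\mu\|_2\le C\eta\|\nabla w\|_2$. Now
\[
R:=f_1-f_2-D=F_2(x,m_1)-F_2(x,m_2)-\tfrac12\kappa\nabla(u_1+u_2)\cdot\nabla w,
\]
and therefore $\|R\|_2\le C\eta\|\nabla w\|_2$ by \eqref{lip}. The function $w$ has source $f_1-f_2=R+D$ and vanishes at $t=T$. So \eqref{E1} gives $\|R\|_2\le C\eta(\|R\|_2+\|D\|_2)$, which proves (iii).
\end{proof}

\section{Proofs of Theorems \ref{thm:local} and \ref{thm:nonlocal}}\label{sec:proof}

\subsection{The proofs}
The following lemma removes averages in time.

\begin{lem}\label{lem:avg}
Let $B$ be a bounded bilinear form on $H^1(\Omega)$. If $\int_0^TB(P_tg,P_th)\,dt=0$ for all $g,h\in\mathcal I$, then $B=0$.
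\end{lem}

\begin{proof}
By \eqref{E1} with time reversed, $g\mapsto P_tg$ is bounded from $L^2(\Omega)$ to $L^2(0,T;H^1(\Omega))$. Since $\mathcal I$ is dense in $L^2(\Omega)$, the identity holds for all $g,h\in L^2(\Omega)$. For $g=\phi_k$ and $h=\phi_l$ it reads $B(\phi_k,\phi_l)\int_0^Te^{-(\lambda_k+\lambda_l)t}\,dt=0$. The eigenfunctions span a dense subspace of $H^1(\Omega)$, so $B=0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:local} and \ref{thm:nonlocal}]
By \eqref{data}, the function $w=u_1-u_2$ vanishes at both $t=0$ and $t=T$. Testing $-\p_tw-\beta\Delta w=f_1-f_2$ with $P_th$ therefore gives
\begin{equation}\label{orth}
\int_Q(f_1-f_2)\,P_th\,dx\,dt=0\qquad\text{for all }h\in L^2(\Omega).
\end{equation}
We use this identity for three kinds of input, each depending on a parameter $\eps\downarrow0$. In each case $m_0\in\mathcal O$ for small $\eps$, and $\eta\to0$ by Definition~\ref{def:wp}. The labels (i)--(iii) refer to Lemma~\ref{lem:comp}.

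\medskip\noindent\textbf{Step I: the Hamiltonian.}
Take $(m_0,\psi)=(\eps^3,\eps g)$ with $g\in\mathcal I$. By (i) and \eqref{lip}, $\|F_j(x,m_j)\|_2=O(\eps^3)$. By (ii), $\eps^{-1}\nabla u_j\to\nabla P_{T-t}g$ in $L^2(Q)$. Divide \eqref{orth}, with $h=1$, by $\eps^2$ and pass to the limit:
\[
\int_Q(\kappa_1-\kappa_2)\,|\nabla P_{T-t}g|^2\,dx\,dt=0\qquad\text{for all }g\in\mathcal I.
\]
Replace $T-t$ by $t$ and polarise. Lemma~\ref{lem:avg} then shows that
\[
\int_\Omega(\kappa_1-\kappa_2)\nabla g\cdot\nabla h\,dx=0\qquad\text{for all }g,h\in H^1(\Omega).
\]
Given $\chi\in C_c^\infty(\Omega)$, choose $g=x_1$ and $h=\int_{-\infty}^{x_1}\chi(s,x_2,\dots,x_n)\,ds$. Then $\nabla g\cdot\nabla h=\chi$. Hence $\kappa_1=\kappa_2$ almost everywhere, and (iii) is now available.

\medskip\noindent\textbf{Step II: the local cost.}
Let $F_j\in\mathcal A$, and suppose that $F_1\ne F_2$. By \eqref{series} there are $k\ge1$ and $a\not\equiv0$ such that
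\[
F_1(x,z)-F_2(x,z)=a(x)z^k+O(|z|^{k+1})\qquad\text{uniformly for }x\in\Omega,\ |z|\le1 .
\]
Take $(m_0,\psi)=(\eps,0)$. By (i) with $p=2k$, we have $m_1/\eps\to1$ in $L^{2k}(Q)$, and so $(m_1/\eps)^k\to1$ in $L^2(Q)$. Since $|D-am_1^k|\le C\eta|m_1|^k$, it follows that $\eps^{-k}D\to a$ in $L^2(Q)$. By (iii), $\eps^{-k}(f_1-f_2)$ has the same limit. Now \eqref{orth} with $h=a$ gives
\[
0=\int_Qa\,P_ta\,dx\,dt=\int_0^T\|P_{t/2}a\|_{L^2(\Omega)}^2\,dt .
\]
Thus $a=\lim_{t\to0}P_ta=0$, a contradiction. This proves Theorem~\ref{thm:local}.

\medskip\noindent\textbf{Step III: the non-local cost.}
Let $F_j\in\mathcal B$, and put
\[
B(g,h)=\int_\Omega\int_\Omega(K_1-K_2)(x,y)\,g(y)\,h(x)\,dy\,dx .
\]
Take $(m_0,\psi)=(\eps g,0)$ with $g\in\mathcal I$ positive. By (i), $m_1/\eps\to P_tg$ in $L^2(Q)$. So $D/\eps$ converges in $L^2(Q)$ to $\int_\Omega(K_1-K_2)(x,y)P_tg(y)\,dy$, and by (iii) so does $(f_1-f_2)/\eps$. Hence \eqref{orth} gives
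\[
\int_0^TB(P_tg,P_th)\,dt=0\qquad\text{for all }h\in L^2(\Omega).
\]
This identity is linear in $g$. Every $g\in\mathcal I$ is a difference $(g+c)-c$ of two positive elements of $\mathcal I$, for a large constant $c$. So the identity holds for all $g\in\mathcal I$. By Lemma~\ref{lem:avg}, $B=0$, that is, $K_1=K_2$ almost everywhere. This proves Theorem~\ref{thm:nonlocal}.
\end{proof}

\subsection{Comparison with the linearisation methods}
In \cite{LZ} the local cost is found one Taylor coefficient at a time. This requires derivatives of the solution map of every order, and an induction showing that the lower-order terms of the two systems agree. Step~II goes directly to the first coefficient at which the costs differ. It uses only constant densities, and the solution map need only be continuous at zero.

In the non-local case, \cite[Section 5.2]{LZ} argues that the constraint $m_0\ge0$ calls for high-order variation. Step~III shows that first-order information suffices, because the positive inputs span $\mathcal I$. For the same reason the kernel need not have mean zero.

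Finally, \cite{LZ} tests with complex exponentials, which do not satisfy the Neumann condition and so bring in the lateral data $u|_\Sigma$. Testing with $P_th$ makes these data unnecessary. The proof in \cite{LZ} also recovers $\kappa$ from the input $m_0=0$, which lies outside $\mathcal O$. If that input is allowed, it can replace $\eps^3$ in Step~I with no other change.

\end{document}
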